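\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\def\ep{\epsilon}
\def\d{\delta}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}

\begin{document}

\title{Dynamical Systems Method without monotonicity:\\
the critical resolvent constant is 2
\footnote{Math subject classification: 47J06, 47J25, 47H05, 47H10, 65J15.
Key words: dynamical systems method, ill-posed problems, non-monotone
operators, Minty--Browder theorem, iterative methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let (*) $B(u)=f$ be an equation with a continuous operator in a real Hilbert
space $H$. Suppose that, for small $\ep>0$, the operator $B+\ep I$ has an
inverse on $H$ with Lipschitz constant $c/\ep$. Monotone operators have this
property with $c=1$. For $c<2$ we prove that:
1) equation (*) is solvable if its regularized solutions stay bounded,
2) $B$ is surjective if it is coercive,
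3) if (*) is solvable, the DSM (dynamical systems method), restarted with
sufficiently small regularization parameters, converges strongly to a solution
from any initial point.
For every $c>2$ all three statements fail for some Lipschitz operator on
$\ell^2$. In particular, for Lipschitz operators the right angle in the
Minty--Browder theorem can be replaced by any angle below $150^\circ$, and by
no angle above $150^\circ$. The case $c=2$ is left open.
\end{abstract}

\section{Introduction}

We study the equation
$$
B(u)=f \eqno{(1.1)}
$$
in a real Hilbert space $H$ under the following assumption.

\medskip
S)\ {\it $B:H\to H$ is continuous, and there are $c\geq1$ and $\ep_0>0$ such
that, for $0<\ep\leq\ep_0$, the operator $B+\ep I$ is surjective and}
$$
\|u-v\|\leq c\,\|u-v+\ep^{-1}(B(u)-B(v))\|,\qquad u,v\in H. \eqno{(1.2)}
$$

For $B\in C^1$, Hadamard's global inverse function theorem [3] shows that S) is
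equivalent to the spectral assumption
$$
\|(B'(u)+\ep I)^{-1}\|\leq c/\ep,\qquad u\in H,\quad 0<\ep\leq\ep_0.
\eqno{(1.3)}
$$
Let $J_\ep(a)$ be the solution of $B(u)+\ep(u-a)=f$, and let
$V_\ep:=J_\ep(0)$. The map $J_\ep$ is $c$-Lipschitz. If $B\in C^2_{loc}$, the DSM
computes $J_\ep(a)$ by means of the Cauchy problem
$$
\dot u=-(B'(u)+\ep I)^{-1}[B(u)+\ep(u-a)-f],\qquad u(0)=a. \eqno{(1.4)}
$$
Indeed, as in [1], the bracket decays like $e^{-t}$. So the solution is global,
and $\|u(t)-J_\ep(a)\|\leq c\ep^{-1}\|B(a)-f\|e^{-t}$.

Ramm [1] proves global convergence of the DSM for monotone $B$. The limit
$t\to\infty$ needs only (1.3). Monotonicity is used again when $\ep\to0$: it
makes the solution set convex, and it makes weak limits of approximate
solutions exact solutions. Our question is how large $c$ may be if the
equation is to be solved under S) alone.

The constant $c$ has a geometric meaning. Write $c=1/\sin\theta$ with
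$\pi/2\leq\theta<\pi$. Then (1.2) holds for all $\ep>0$ if and only if
$$
\la B(u)-B(v),u-v\ra\geq\cos\theta\,\|B(u)-B(v)\|\,\|u-v\|,\qquad u,v\in H.
\eqno{(1.5)}
$$
Monotonicity is the case $\theta=90^\circ$, and $c=2$ corresponds to
$\theta=150^\circ$. For Lipschitz $B$, condition (1.5) implies S). Indeed, by the
contraction principle $B+\ep I$ is surjective for large $\ep$, and surjectivity
passes from $\ep$ to any $\ep'$ with $|\ep'-\ep|<\ep/c$. For $B\in C^1$ the same
argument, applied to $B'(u)$, gives (1.3), and hence S).

{\it We prove that, under S) with $c<2$, equation (1.1) is solvable if and only
if $V_\ep$ stays bounded as $\ep\to0$. In that case the process
$$
u_{n+1}=u_n+h\,(J_{\ep_n}(u_n)-u_n), \eqno{(1.6)}
$$
with a small constant $h>0$ and sufficiently small $\ep_n$, converges strongly
to a solution for any $u_0$. No compactness, source condition or closeness of
$u_0$ to a solution is assumed.}

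{\it We also prove that for every $c>2$ there is a Lipschitz operator on $\ell^2$
which satisfies S), satisfies $\|B(u)-u\|=1$ for all $u$, and has no zero.}

Moving the reference point in (1.6) is essential: for each $c>1$ the elements
$V_\ep$ may stay away from the only solution (Remark 2.3). The limit of (1.6) is
not claimed to have minimal norm. We do not decide the case $c=2$, nor whether
the examples for $c>2$ can be made smooth.

Assumption (1.3) is studied in [2], where the passage $\ep\to0$ is made under a
source condition with a small source element. Conditions of the type (1.5) with
an obtuse angle appear in the finite-dimensional invertibility theorems of
Kovalev and Onninen [5]. For surjectivity under other non-monotone hypotheses
see [8]. For monotone $B$, (1.6) is a relaxed form of the proximal point method
[6]. The closest results known to us concern maps of a bounded closed convex
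set in $H$ whose iterates have a common Lipschitz constant (see [4]). Lifshitz
proved that such a map has a fixed point if the constant is less than $\sqrt2$,
and Baillon gave a counterexample with constant $\pi/2$. Like Baillon's example,
ours uses a shift on the unit sphere. The homotopy (2.3) and the extension
Lemma 4.3, which give matching bounds for S), appear to be new.

Section 2 contains the solvability theorem, Section 3 treats the process (1.6)
and noisy data, and Section 4 gives the counterexample.

\section{Statement and Proof of the Solvability Theorem}

Put
$$
N_\d:=\{u:\|B(u)-f\|\leq\d\},\qquad d(a):=\lim_{\d\downarrow0}{\rm dist}(a,N_\d).
$$
The function $d$ is finite if and only if $B(y_n)\to f$ for some bounded
sequence $y_n$. In that case $d$ is 1-Lipschitz, and its zeros are exactly the
solutions of (1.1).

\medskip
{\bf Theorem 2.1.} {\it Assume S) with $c<2$, and let $K:=36/(2-c)$.

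(i) If $d(u_0)<\infty$, then (1.1) has a solution $y$ with
$\|y-u_0\|\leq Kd(u_0)$.

(ii) Equation (1.1) is solvable if and only if $V_\ep$ stays bounded as
$\ep\to0$.

(iii) If $B$ is coercive, that is, $\|B(u)\|\to\infty$ as $\|u\|\to\infty$, then
$B(H)=H$. In particular, a coercive Lipschitz or $C^1$ operator which satisfies
(1.5) with $\theta<150^\circ$ is surjective.}

\medskip
{\bf Proof of Theorem 2.1.} Fix
$$
0<h\leq(2-c)/54,\qquad q:=\big(1-h(2-c)/6\big)^{1/2}. \eqno{(2.1)}
$$
By Lemma 2.2 below, one can choose the $\ep_n$ in (1.6) successively so that
$$
d(u_{n+1})\leq q\,d(u_n),\qquad \|u_{n+1}-u_n\|\leq3h\,d(u_n). \eqno{(2.2)}
$$
Since $3h/(1-q)\leq K$, the sequence $u_n$ converges to some $y$ with
$\|y-u_0\|\leq Kd(u_0)$ and $d(y)=0$. This proves (i).

If $y$ is a solution, then $J_\ep(y)=y$, so $\|V_\ep-y\|\leq c\|y\|$. Conversely,
$B(V_\ep)-f=-\ep V_\ep$, so boundedness of $V_\ep$ gives $d(0)<\infty$. This
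proves (ii).

Finally, (1.2) with $v=0$ gives
$\|B(V_\ep)-f\|=\ep\|V_\ep\|\leq c\|B(0)-f\|$. Thus coercivity makes $V_\ep$
bounded, and (iii) follows. $\Box$

\medskip
{\bf Lemma 2.2.} {\it Assume S) with $c<2$, (2.1), and $d(a)<\infty$. Then
$\|J_\ep(a)-a\|\leq3d(a)$ for all $\ep\leq\ep_0$. Moreover, there is $\ep(a)>0$
such that}
$$
d\big(a+h(J_\ep(a)-a)\big)\leq q\,d(a),\qquad 0<\ep\leq\ep(a).
$$

{\bf Proof of Lemma 2.2.} After a translation, $a=0$. Let $d:=d(0)$, and choose
$y_n$ with $B(y_n)\to f$ and $\|y_n\|\to d$. Every $y$ satisfies
$y=J_\ep(y+\ep^{-1}(B(y)-f))$, so
$$
\|J_\ep(x)-y\|\leq c\|x-y\|+c\ep^{-1}\|B(y)-f\|. \eqno{(*)}
$$
Taking $x=0$, $y=y_n$ gives $\|J_\ep(0)\|\leq(1+c)d\leq3d$. This proves the first
claim, and also the second if $d=0$. Assume $d>0$.

{\it A one-sided estimate.} Let $X:=x-x'$ and $z:=J_\ep(x)-J_\ep(x')$. The
corresponding increment of $B$ is $\ep(X-z)$. Apply (1.2) with $c\ep/(c+1)$ in
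place of $\ep$. This gives $\|z\|\leq\|(c+1)X-z\|$, that is,
$$
\la J_\ep(x)-J_\ep(x'),x-x'\ra\leq\nu\|x-x'\|^2,\qquad
\nu:=\frac{1+c}2\in\Big[1,\frac32\Big). \eqno{(**)}
$$

{\it A homotopy.} Since $\nu<2$, one can fix $T\in(0,1)$ such that
$$
(2-c)T-9T^{-1}(1-T)^2(1-T^2)^{-\nu}\geq(2-c)/2.
$$
For $y\in H$ and $\ep\leq\ep_0\sqrt{1-T^2}$ define
$$
p(t):=J_{\ep_t}(ty),\qquad \ep_t:=\frac{\ep}{\sqrt{1-t^2}},\qquad 0\leq t\leq T.
\eqno{(2.3)}
$$
For all $s,t\in[0,T]$ one has
$$
p(s)=J_{\ep_t}(x_t(s)),\qquad x_t(s):=sy+(\ep_s/\ep_t-1)(sy-p(s)).
$$
With $s=0$ this shows that $p$ is bounded. With general $s$ it then shows that
$p$ is Lipschitz, hence differentiable almost everywhere. Also $x_t(t)=ty$, and
$$
\frac{d}{ds}x_t(s)\Big|_{s=t}=y+\frac{t(ty-p)}{1-t^2}=\frac{y-tp}{1-t^2}.
$$
Therefore $(**)$ yields, almost everywhere,
$$
\la\dot p,y-tp\ra\leq\nu\,\|y-tp\|^2/(1-t^2). \eqno{(2.4)}
$$

Let $R:=\|y\|$ and $Z(t):=2\la p,y\ra-t\|p\|^2-R^2(2t-t^3)$. Then
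$$
\|y-tp\|^2=R^2(1-t^2)^2-tZ, \eqno{(2.5)}
$$
and $\dot Z=2\la\dot p,y-tp\ra-\|p\|^2-R^2(2-3t^2)$. By (2.4), (2.5) and
$3-2\nu=2-c$,
$$
\dot Z+\frac{2\nu t}{1-t^2}Z\leq-(2-c)R^2(1-t^2)+R^2-\|p\|^2.
$$
Multiply by $(1-t^2)^{-\nu}$, integrate over $[0,T]$, and bound $Z(T)$ from below
by (2.5). Since $Z(0)=2\la J_\ep(0),y\ra$ and $\nu\geq1$, the result is
$$
2\la J_\ep(0),y\ra\geq(2-c)TR^2-
\frac{T^{-1}\|y-Tp(T)\|^2+\sup_t(R^2-\|p(t)\|^2)_+}{(1-T^2)^{\nu}}.
\eqno{(2.6)}
$$

{\it Conclusion.} Take $y=y_n$ and let $n\to\infty$ with $\ep$ fixed. By $(*)$,
$\|p(t)-y_n\|\leq c(1-t)d+o(1)$ uniformly in $t$. Hence
$\|y_n-Tp(T)\|\leq3(1-T)d+o(1)$, and for large $n$
$$
\|B(p(t))-f\|=\ep_t\|ty_n-p(t)\|\leq4d\ep_T.
$$
Thus $\|p(t)\|\geq{\rm dist}(0,N_{4d\ep_T})$, and this distance tends to $d$ as
$\ep\to0$. By (2.6) and the choice of $T$, all sufficiently small $\ep$ satisfy
$$
\liminf_{n\to\infty}2\la J_\ep(0),y_n\ra\geq(2-c)d^2/3.
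$$
For these $\ep$,
$$
d(hJ_\ep(0))^2\leq\limsup_{n\to\infty}\|y_n-hJ_\ep(0)\|^2
\leq\Big(1-\frac{h(2-c)}3+9h^2\Big)d^2\leq q^2d^2.\quad\Box
$$

\medskip
{\bf Remark 2.3.} For every $c>1$ there is a $C^2_{loc}$ operator satisfying S)
such that $B(u)=0$ has exactly one solution and $V_\ep$ stays away from it.

Let $H=\R\oplus\ell^2$, let $e_n$ be the standard basis of $\ell^2$, and let
$Ae_n=\exp(-2n)e_n$. Take a smooth $\chi$ supported in $[-1,1]$ and equal to $1$
on $[-1/2,1/2]$. Put
$$
\omega(s):=\sum_{n\geq1}\chi(s+n)e_n,\qquad g(\tau):=\tau\,\omega(\log|\tau|),
\qquad g(0):=0,
$$
$$
B(x,z):=\big((x-1)^3,\ Az+\eta\,g((x-1)^3)\big),\qquad\eta>0.
$$
The derivative of $B$ is block triangular, and (1.3) holds with
$c=1+\eta\sup\|g'\|$. The only zero is $(1,0)$. For $V_\ep=(x,z)$ one has
$x\to1$ and $z=\eta x\,\ep(A+\ep I)^{-1}\omega(\log(\ep x))$. On the coordinates
which occur here, $A=O(\ep^2)$. Hence $\liminf_{\ep\to0}\|z\|\geq\eta$.

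\section{Convergent Restarted Process}

{\bf Theorem 3.1.} {\it Assume S) with $c<2$ and (2.1), and let (1.1) be
solvable. Let $u_0$ be arbitrary, and let $0<\ep_n\leq\ep(u_n)$, with $\ep(\cdot)$
from Lemma 2.2. Then (1.6) converges to a solution $y$, and}
$$
\|u_n-y\|\leq Kq^n\,{\rm dist}(u_0,B^{-1}(f)). \eqno{(3.1)}
$$

{\bf Proof.} Sum the inequalities (2.2), and use
$d(u_0)\leq{\rm dist}(u_0,B^{-1}(f))$. $\Box$

\medskip
The thresholds $\ep(u_n)$ depend on $B$ and $f$ and are not explicit. The
following rule does not require them, and it accepts data $f_\d$ with
$\|f_\d-f\|\leq\d$. It proceeds by enumeration, and we give no bound on its cost.

Enumerate all finite sequences of the numbers $\ep_0/n$, $n\geq1$. Let $v_i$ be
the point obtained from $u_0$ by running (1.6) with the $i$-th sequence, and let
$v_{i,n}:=J_{\ep_0/n}(v_i)$. A superscript $\d$ marks quantities computed from
$f_\d$. By (1.2),
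$$
\|J^\d_\ep(a)-J_\ep(a')\|\leq c\|a-a'\|+c\d/\ep.
$$
So one can choose a priori an integer $M=M(\d)$, with $M\to\infty$ as $\d\to0$,
such that all $v_i$ and $v_{i,n}$ with $i,n\leq M$ are computed with error at most
$2^{-M}$. If $B\in C^2_{loc}$, this allowance can also cover stopping (1.4) at
finite times.

For $j=1,\dots,M$ let $i_j$ be the least $i\leq M$ such that
$$
\max_{n\leq M}\|v^\d_{i,n}-v^\d_i\|\leq2^{-j}+2^{1-M},\qquad
\|v^\d_i-v^\d_{i_{j-1}}\|\leq K2^{1-j}+2^{1-M}. \eqno{(3.2)}
$$
The second condition is omitted for $j=1$. Stop if there is no such $i$. Let
$u_\d$ be the last selected point $v^\d_{i_j}$, or $u_0$ if none was selected.

\medskip
{\bf Theorem 3.2.} {\it Assume S) with $c<2$ and (2.1), and let (1.1) be
solvable. Then $u_\d$ converges strongly to a solution of (1.1) as $\d\to0$.}

\medskip
{\bf Proof.} Let $\sigma_i:=\sup_n\|v_{i,n}-v_i\|$. By Lemma 2.2,
$\sigma_i\leq3d(v_i)$. Hence $B(v_{i,n})\to f$ as $n\to\infty$, and so
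$d(v_i)\leq\sigma_i$.

Let $l_j$ be the least $i$ with $\sigma_i\leq2^{-j}$ and, if $j>1$,
$\|v_i-v_{l_{j-1}}\|\leq K2^{1-j}$. Such an $i$ exists by (2.2), applied with the
initial point $v_{l_{j-1}}$, or $u_0$ if $j=1$. The sequence $v_{l_j}$ is Cauchy,
and its limit $y$ satisfies $d(y)=0$.

By induction on $j$, one has $i_j=l_j$ for all small $\d$. Indeed, $l_j$ passes
the tests (3.2). Each of the finitely many $i<l_j$ violates one of the exact
inequalities, and so fails (3.2) when $M$ is large. The selections after the
$j$-th one move the point by at most $(K+1)2^{1-j}$ in total. Thus
$$
\limsup_{\d\to0}\|u_\d-y\|\leq\|v_{l_j}-y\|+(K+1)2^{1-j}.
$$
Let $j\to\infty$. $\Box$

\section{Sharpness of the Constant 2}

{\bf Theorem 4.1.} {\it For every $\theta\in(150^\circ,180^\circ)$ there is a
Lipschitz operator $B$ on $\ell^2$ which satisfies (1.5), and hence S) with
$c=1/\sin\theta$, and for which
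$$
\|B(u)-u\|=1,\qquad B(u)\neq0,\qquad u\in\ell^2.
$$
This $B$ is coercive and not surjective. For $f=0$ one has $\|V_\ep\|\leq1$ for
all $\ep>0$, although (1.1) has no solution.}

\medskip
Fix $c>2$ and let $\psi:=\arccos(1/c)$. It suffices to obtain
$\theta=\pi/2+\psi+O(\eta)$ for all small $\eta>0$, because $\psi\to60^\circ$ as
$c\to2$. In this section the constants in $O(\cdot)$, and the required smallness
of $\eta$, depend only on $c$. Put
$$
m:=c^2-1,\qquad k:=\frac c{c-1},\qquad n:=c^2-k.
$$
Direct calculation gives
$$
km=c(c+1),\qquad c+n=k(m-1),\qquad m^2+m-n^2=k(c+n), \eqno{(4.1)}
$$
and $kn=c^2+k^2(c-2)$. Thus
$$
\d_0:=1-\frac{c^2}{kn}>0.
$$
This is the essential use of $c>2$. Fix $\kappa>0$ with $c^2\kappa\leq1$ and
$2kc\kappa\leq\d_0$, and put
$$
b_0:=\frac{1+\kappa}{\sqrt m}<1,\qquad
r:=\frac1{\sqrt{1+b_0^2}}<\frac{\sqrt m}c,\qquad
\lambda:=\sqrt{1-\eta^2b_0^2}.
$$

Let $E,F$ be Hilbert spaces. A {\it cap} in $E\oplus F$ is the graph of a
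$\sqrt m$-Lipschitz map $G:\{x\in E:\|x\|\leq r\}\to F$ with
$\|x\|^2+\|G(x)\|^2=1$. A chord of a cap makes an angle at most $\psi$ with its
projection onto $E$.

Let $\tilde E$ and $\tilde F$ be two copies of $E\oplus F$, and write the points
of $\tilde E\oplus\tilde F$ as $(x_1,x_2;z_1,z_2)$. Define a linear isometry
$L:E\oplus F\to\tilde E\oplus\tilde F$ by
$$
L(x,z):=\big(\lambda x,\ \eta z;\ \eta b_0x,\ \sqrt{1-\eta^2}\,z\big).
\eqno{(4.2)}
$$
If $(x,z)$ is a unit vector, then the $\tilde E$-component $\tilde x$ of $L(x,z)$
satisfies
$$
\|\tilde x\|^2-r^2=(1-\eta^2/r^2)(\|x\|^2-r^2). \eqno{(4.3)}
$$

{\bf Lemma 4.2.} {\it For small $\eta$ there are separable infinite-dimensional
spaces $E,F$, isometric identifications $\tilde E=E$, $\tilde F=F$, and a cap $N$
in $H:=E\oplus F$, such that $LN\subset N$ and $L^{*j}u\to0$ for every $u\in H$.}

\medskip
We first derive the theorem from this lemma. The nested sets $L^jN$ will consist
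of better and better approximate zeros of $B$. They have no common point,
because
$$
{\rm dist}(u,L^jN)^2\to\|u\|^2+1,\qquad u\in H. \eqno{(4.4)}
$$

{\bf Proof of Theorem 4.1.} Call a set of pairs $(p,q)\in H\times H$ {\it good} if,
for any two of its pairs, the angle between the increments $\Delta p$ and
$\Delta q$ is at most $\pi/2+\psi+O(\eta)$. Nothing is required if one increment
is zero. In a good set, $p$ and $q$ are $O(1)$-Lipschitz functions of $p+q$.

{\it Step 1. A family of relations.} Let $G$ define $N$, and let $\Pi$ be the
orthogonal projection onto $E$. For $x=(x_1,x_2)\in\tilde E=E$ put
$$
y(x):=x_2-\eta\,\zeta(x_1),
$$
where $\zeta(x_1)$ is the value of $G$ at the point of its domain nearest to
$x_1/\lambda$. The map $\zeta$ is $O(1)$-Lipschitz, and $\|\zeta\|\leq1$. By (4.3), a
point $p=(x,G(x))\in N$ belongs to $LN$ if and only if $y(x)=0$.

Let $U$ be the orthogonal operator which rotates the pairs $(x_1,z_1)$ and
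$(x_2,z_2)$ so that $U(x,0;0,z)=L(x,z)$. Then $\|U-I\|\leq2\eta$ and
$L^*U(x_1,x_2;z_1,z_2)=(x_1,z_2)$. Put $U_s:=I+s(U-I)$ for $0\leq s\leq1$.

Let $\Gamma_s$ consist of the pairs $(p,U_sg)$ with $p=(x,G(x))\in N$ and
$$
\Pi g=\mu x+\tau(0,\nu),\qquad\tau:=2\eta s. \eqno{(4.5)}
$$
Here $\mu\geq0$, and $\mu=0$ unless $\|x\|=r$. The vector $\nu$ satisfies
$\|\nu\|\leq1$ and $\la\nu,y(x)\ra=\|y(x)\|$. For $j\geq0$ put
$$
\Gamma_{j,s}:=\{(L^jp,\ \eta^jL^jq+o):\ (p,q)\in\Gamma_s,\ o\perp L^jH\}.
$$
These sets have the following four properties.

(a) {\it Each $\Gamma_{j,s}$ is good.} It is enough to treat $j=0$. Take two
pairs, with $\mu\geq\mu'$. Then
$$
\Pi\Delta g=\mu'\Delta x+\xi,\qquad\xi:=(\mu-\mu')x+\tau(0,\nu-\nu').
$$
Since $\la y(x),\nu-\nu'\ra\geq0$, one has
$\la x_2,\Delta\nu\ra\geq-\eta\|\Delta\nu\|$. Also $\|x\|=r$ if $\mu>\mu'$. Therefore
$$
\|\xi\|^2\geq(1-\eta^2/r^2)\,\tau^2\|\Delta\nu\|^2. \eqno{(4.6)}
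$$
Further, $(\mu-\mu')\la x,\Delta x\ra\geq0$ and $\la\Delta\nu,\Delta y\ra\geq0$, so
$$
\la\xi,\Delta x\ra\geq\tau\eta\la\Delta\nu,\Delta\zeta\ra
\geq-O(\eta)\|\xi\|\,\|\Delta x\|.
$$
This bound on the angle persists when $\mu'\Delta x$, and then a vector of $F$, are
added to $\xi$. Hence the angle between $\Delta g$ and $\Delta x$ is at most
$\pi/2+O(\eta)$. Passing to $U_s\Delta g$ and $\Delta p$ adds at most
$\psi+O(\eta)$.

(b) {\it Every $u\in H$ equals $p+q$ for exactly one pair in $\Gamma_{j,s}$.}
Uniqueness follows from (a). The factor $\eta^j$ only rescales $\tau$, so it is
enough to treat $j=0$ with an arbitrary $\tau\geq0$.

First we solve $p+g=u$. With $\Pi u=(a_1,a_2)$ this means
$$
(1+\mu)x_1=a_1,\qquad(1+\mu)y+\tau\nu=a_2-(1+\mu)\eta\zeta(x_1).
$$
For each $\mu\geq0$ the second equation is solved by shortening its right-hand
side by $\tau$, or to zero if its norm is at most $\tau$. This gives a continuous
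function $x(\mu)$ with $\|x(\mu)\|\leq(\|u\|+\tau)/(1+\mu)$. Take $\mu=0$ if
$\|x(0)\|\leq r$, and otherwise choose $\mu$ with $\|x(\mu)\|=r$. By the proof of
(a), the resulting $g=g(u)$ is $O(1)$-Lipschitz in $u$. The equation $p+U_sg=u$
reads $g=g(u-(U_s-I)g)$, and the contraction principle solves it.

(c) {\it If $(p,q)\in\Gamma_{j,s}$ and $s'\in[0,1]$, then $(p,q')\in\Gamma_{j,s'}$ for
some $q'$ with $\|q-q'\|\leq O(\eta)|s-s'|(\|q\|+\eta^j)$.} To see this, change $s$
and keep $\mu$, $\nu$, $(I-\Pi)g$ and $o$ fixed.

(d) {\it The sets $\Gamma_{j,1}$ and $\Gamma_{j+1,0}$ contain the same pairs with
$\|q\|\leq\frac32\eta^{j+1}$.} It is enough to treat $j=0$. Put $g:=U^{-1}q$ and
$\Pi g=(g_1,g_2)$. By (4.3) and the formula for $L^*U$, the pair $(p,q)$ is in
$\Gamma_{1,0}$ if and only if $p\in LN$ and $g_1=\mu x_1$, with $\mu$ as in (4.5).

If $(p,q)\in\Gamma_{0,1}$, the calculation leading to (4.6), with $\mu'=0$ and
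$\nu'=0$, gives $\|\nu\|\leq\frac34+O(\eta)<1$. So $y(x)=0$, and the pair is in
$\Gamma_{1,0}$. Conversely, let $(p,q)\in\Gamma_{1,0}$. Then $y(x)=0$,
$\mu=O(\eta)$ and $\|x_2\|\leq\eta$. So $\nu:=(g_2-\mu x_2)/(2\eta)$ has norm at
most $\frac34+O(\eta)<1$, and (4.5) holds with $s=1$.

{\it Step 2. Joining the relations.} Let $\rho_{j,s}:=\eta^j(1-s+s\eta)$. Let
$\Gamma$ consist of the pairs in $\Gamma_{j,s}$ with $\|q\|=\rho_{j,s}$, for all $j$
and $s$, and of the pairs in $\Gamma_{0,0}$ with $\|q\|\geq1$.

The set $\Gamma$ is good. To prove this, take its pairs $(p,q)$ and $(p',q')$ with
indices $(j,s)<(j',s')$ in the lexicographic order. By (a), it suffices to find
$q''$ with
$$
(p',q'')\in\Gamma_{j,s},\qquad\|q''-q'\|\leq O(\eta)\|q-q'\|.
$$
If $j'=j$, use (c). If $j'=j+1$, use (c) to move to the index $(j+1,0)$, then (d),
and then (c) again. In both cases the total change is
$O(\eta)(\rho_{j,s}-\rho_{j',s'})\leq O(\eta)\|q-q'\|$. If $j'\geq j+2$, then
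$\|q'\|\leq\eta\|q\|$ and $p'\in L^{j+1}N$, so one can take $q''=0$.

Every $u$ equals $p+q$ for a pair in $\Gamma$. Suppose not, and let $q(j,s)$ be
given by (b). It is continuous in $s$ by (a) and (c), and $\|q(0,0)\|<1$. The
equality $\|q(j,s)\|=\rho_{j,s}$ never occurs. By continuity, (d) and induction on
$j$, it follows that $\|q(j,s)\|<\rho_{j,s}$ for all $j,s$. Then
${\rm dist}(u,L^jN)\to0$, which contradicts (4.4).

Define $B(p+q):=q$ for $(p,q)\in\Gamma$. This operator is defined on all of $H$
and is Lipschitz. It has no zero, and $\|B(u)-u\|=\|p\|=1$. The angle between
$\Delta q$ and $\Delta p+\Delta q$ does not exceed the angle between $\Delta q$ and
$\Delta p$, which gives (1.5). Finally, for $f=0$ one has
$(1+\ep)V_\ep=V_\ep-B(V_\ep)$, so $\|V_\ep\|\leq1$. $\Box$

\medskip
Lemma 4.2 is obtained by iterating the following extension lemma.

\medskip
{\bf Lemma 4.3.} {\it Let $\eta$ be small. To every cap $N$ in a
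finite-dimensional space $E\oplus F$, with map $G$, one can assign a cap
$\tilde N\supset LN$ in $\tilde E\oplus\tilde F$, with map $\tilde G$, so that
$\tilde G(0)=(0,G(0))$. If $G^0$ is the restriction of $G$ to subspaces
$E^0\subset E$, $F^0\subset F$, then $\tilde G^0$ is the restriction of $\tilde G$.}

\medskip
{\bf Proof of Lemma 4.2.} Start with $E_0=\{0\}$, $F_0=\R e$ and $N_0=\{e\}$, where
$\|e\|=1$. Put $E_{j+1}:=\tilde E_j$, $F_{j+1}:=\tilde F_j$, $N_{j+1}:=\tilde N_j$ and
$H_j:=E_j\oplus F_j$. Define isometric embeddings $i_j:H_j\to H_{j+1}$ as follows:
$i_0e:=(0,0;0,e)$, and $i_{j+1}$ acts as $i_j$ on each of the four components.
By Lemma 4.3 and induction, $i_jN_j\subset N_{j+1}$.

The embeddings commute with $L$ and respect the decomposition into components.
Let $H=E\oplus F$ be the completion of the increasing union of the $H_j$, and let
$N$ be the closure of the union of the $N_j$. Then $\tilde E=E$, $\tilde F=F$, the
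set $N$ is a cap, and $LN\subset N$. By (4.2), $L^*H_{j+1}\subset H_j$ and
$L^*e=\sqrt{1-\eta^2}\,e$. Hence $L^{*j}\to0$ on a dense subspace, and so on $H$.
$\Box$

\medskip
{\bf Proof of Lemma 4.3.} {\it Step 1. A metric on the ball.} Write
$G(x)=\sqrt{1-\|x\|^2}\,\omega(x)$ with $\|\omega\|=1$, and $x=\sin\varphi\cdot\hat x$
with $\|\hat x\|=1$. Along a curve, the inequality
$\|\dot G\|^2\leq m\|\dot x\|^2$ means that $\|\dot\omega\|$ does not exceed the speed
of $x$ in the Riemannian metric
$$
\mathbf g:=\frac{m\|dx\|^2}{1-\|x\|^2}-\frac{\la x,dx\ra^2}{(1-\|x\|^2)^2}
=(m-\tan^2\varphi)\,d\varphi^2+m\tan^2\varphi\,\|d\hat x\|^2.
$$
Fix $r_1\in(r,\sqrt m/c)$. On $\|x\|\leq r_1$ this metric is equivalent to the
Euclidean one, with constants independent of the dimension. The radial
retraction onto $\|x\|\leq r$ does not increase $\mathbf g$-lengths. Composing
$\omega$ with it, we extend $G$ to $\|x\|\leq r_1$. The extension is still
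$\sqrt m$-Lipschitz, and its graph lies on the unit sphere.

The derivative of the warping function $\sqrt m\tan\varphi$ with respect to radial
arclength is $(1+\tan^2\varphi)(1-m^{-1}\tan^2\varphi)^{-1/2}$. It is increasing and
at least $1$, so the sectional curvatures are nonpositive. Continuing the
warping function convexly, one sees that the ball $\|x\|\leq r$ is a convex
subset of a Cartan--Hadamard manifold. In such a manifold, neighborhoods of
convex sets are convex, and the nearest point projection onto a closed convex
set is 1-Lipschitz [7, Chapter II.2].

Apply this in $\tilde E$, where the subspace $x_2=0$ is totally geodesic. Let
$\mathcal T$ be the part of the ball $\|(x_1,x_2)\|\leq r$ within
$\mathbf g$-distance $R_1\eta$ of that subspace. Choose $R_1$, and then $R\geq1$,
depending only on $c$, so that for points of this ball
$$
\|x_2\|\leq\eta\ \Longrightarrow\ (x_1,x_2)\in\mathcal T\
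\Longrightarrow\ \|x_2\|\leq R\eta.
$$
It suffices to construct $\tilde G$ on $\mathcal T$. Indeed, composing the
corresponding $\tilde\omega$ with the projection onto $\mathcal T$ then extends
$\tilde G$ to the whole ball.

{\it Step 2. The construction.} For $\|x\|\leq r_1$ and $\zeta\in F$ with
$\|\zeta\|\leq R+1$, put
$$
z:=G(x),\quad w:=\zeta-z,\quad D:=c\|w\|,\quad b:=\frac{1+\kappa+D}{\sqrt m},
\quad t:=\frac{c\|x\|}{\sqrt m},\quad v:=1-t^2.
$$
Define the numbers $A$ and $C$ by
$$
mA+C=k(D+D^2/2),\qquad
2A\|x\|^2+2C\|z\|^2=-2k\la z,w\ra-\|w\|^2. \eqno{(4.7)}
$$
The determinant $2mv$ of this system is bounded away from zero. So $A$ and $C$ are
bounded Lipschitz functions of $(x,\zeta)$, and they vanish when $w=0$. Let
$$
Y:=L(x,z)+\Big(\eta^2\big(A-\tfrac12(b^2-b_0^2)\big)x,\ \ \eta w;\ \
\eta(b-b_0)x,\ \ \eta^2\big(Cz+(k-1)w\big)\Big).
$$
In this step $O(\cdot)$ bounds both a function of $(x,\zeta)$ and its Lipschitz
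constant. The second equation in (4.7) gives $\|Y\|^2=1+O(\eta^4)$. Hence the
unit vector $\hat Y:=Y/\|Y\|=(x_1,x_2;z_1,z_2)$ satisfies
$$
\hat Y=\Big(x+\eta^2(A-\tfrac12b^2)x,\ \ \eta\zeta;\ \ \eta bx,\ \
z+\eta^2\big((C-\tfrac12)z+(k-1)w\big)\Big)+O(\eta^4). \eqno{(4.8)}
$$

In particular, $(x_1,x_2/\eta)=(x,\zeta)+O(\eta^2)$. By the contraction principle,
each $(x_1,x_2)$ with $\|x_1\|\leq r$ and $\|x_2\|\leq R\eta$ comes from exactly one
$(x,\zeta)$, which depends on it in a Lipschitz way. Define
$\tilde G(x_1,x_2):=(z_1,z_2)$ on $\mathcal T$.

The graph of $\tilde G$ lies on the unit sphere. Taking $w=0$ and using (4.3), one
sees that it contains $LN$. Taking $x=0$, $\zeta=0$ gives $\tilde G(0)=(0,G(0))$.
The formulas are compatible with restriction to subspaces. So are $\mathcal T$ and
the projection onto it, because the reflection in $\tilde E^0$ is a
$\mathbf g$-isometry which preserves the subspace $x_2=0$.

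It remains to prove the Lipschitz bound. Let $Q(x,z):=m\|x\|^2-\|z\|^2$, and use
the same letter for this form on $\tilde E\oplus\tilde F$. We must show that the
velocity $\hat Y'$ satisfies $Q(\hat Y')\geq0$ almost everywhere along any
Lipschitz curve $(x,\zeta)$.

Along such a curve $Q(\dot x,\dot z)\geq0$ and
$\la z,\dot z\ra=-\la x,\dot x\ra$. By (4.8),
$$
Q(\hat Y')=Q(\dot x,\dot z)+\eta^2\mathcal F
+O(\eta^4)(\|\dot x\|^2+\|\dot w\|^2), \eqno{(4.9)}
$$
where
\begin{align*}
\mathcal F:={}&(2mA-c^2b^2)\|\dot x\|^2+(m+1-2C)\|\dot z\|^2
+m\|\dot w\|^2+2n\la\dot z,\dot w\ra\\
&+2\la x,\dot x\ra(m\dot A+\dot C-c^2b\dot b)-\|x\|^2\dot b^2.
\end{align*}
By (4.1) and (4.7),
$$
m\dot A+\dot C-c^2b\dot b=P\dot D/m,\qquad P:=c(1-c\kappa+D)>0.
$$
In Step 3 we show, using only $\la z,\dot z\ra=-\la x,\dot x\ra$, that
$$
\mathcal F\geq\tfrac12kc\kappa\,\|\dot x\|^2\qquad{\rm if}\quad Q(\dot x,\dot z)=0.
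\eqno{(4.10)}
$$

Since $\|x\|^2\dot b^2\leq\|\dot w\|^2$ and $m>3$, one also has
$\mathcal F\geq\|\dot w\|^2-O(1)\|\dot x\|^2$. If $Q(\dot x,\dot z)>0$, enlarge $F$ by
one dimension and add to $\dot z$ a vector in the new direction so that $Q$
becomes zero. This changes $\mathcal F$ by $O(1)Q(\dot x,\dot z)$. Consequently, in
all cases,
$$
\mathcal F\geq\d_1(\|\dot x\|^2+\|\dot w\|^2)-O(1)Q(\dot x,\dot z)
$$
with some $\d_1=\d_1(c)>0$. Now (4.9) gives $Q(\hat Y')\geq0$ for small $\eta$.

{\it Step 3. Proof of (4.10).} If $\dot x=0$, then $\dot z=0$ and
$\mathcal F\geq0$. So let $\|\dot x\|=1$ and $\dot z=\sqrt m\,e$ with $\|e\|=1$.
At almost every time there is a unit vector $\hat w$ with $w=\|w\|\hat w$ and
$\dot D=c\la\dot w,\hat w\ra$, since $\dot w=0$ almost everywhere on the set where
$w=0$. Put
$$
X:=\sqrt m\,\la\dot w,\hat w\ra,\qquad S:=\la e,\hat w\ra,\qquad
\gamma:=-c\la z,\hat w\ra,\qquad\xi:=\frac{c\la x,\dot x\ra}{\sqrt m}.
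$$
Then $|\xi|\leq t$ and $c\la z,e\ra=-\xi$. Solving (4.7), one finds
$$
2m(A-C)=\frac Dv\,\big[2k+(k+1)D-2k\gamma\big].
$$
Also,
$$
m\|\dot w\|^2+2n\la\dot z,\dot w\ra=\|\sqrt m\,\dot w+ne\|^2-n^2\geq(X+nS)^2-n^2.
$$
With (4.1) this gives
$$
\mathcal F\geq\frac Dv\big[2k+(k+1)D-2k\gamma\big]+k(c+n)-c^2b^2+\Phi,
\eqno{(4.11)}
$$
where $\Phi:=(X+nS)^2+(2\xi PX-t^2X^2)/m$. Minimizing over $X$, one gets
$$
\Phi\geq-\frac{n^2t^2S^2+2nS\xi P+\xi^2P^2/m}{m-t^2}. \eqno{(4.12)}
$$

Next we bound $\gamma$. Since $c^2\|z\|^2=t^2+c^2v$, there is $\alpha\in(0,\pi/2]$
with $c\|z\|\cos\alpha=t$ and $\|z\|\sin\alpha=\sqrt v$. The lines spanned by $z$ and
$e$ make an angle at least $\alpha$. Let
$$
\beta:=\min(\alpha,\arccos|S|),\qquad S_1:=\cos\beta\geq|S|,\qquad
\ell:=\sin\beta.
$$
By the triangle inequality, the lines spanned by $z$ and $\hat w$ make an angle at
least $\alpha-\beta$. Using also $tS_1+\sqrt v\,\ell\leq1$, we obtain
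$$
\gamma\leq c\|z\|\cos(\alpha-\beta)=tS_1+c\sqrt v\,\ell
\leq1+(c-1)\sqrt v\,\ell. \eqno{(4.13)}
$$

The right-hand side of (4.12) does not increase when $S$ and $\xi$ are replaced by
$S_1$ and $t$. Thus
$$
\Phi\geq\frac{P^2}m-\frac{(P+ntS_1)^2}{m-t^2}.
$$
By (4.1), $c+nt^2+c^2v=k(m-t^2)$. The Cauchy--Schwarz inequality, applied to
$P+ntS_1=c(1-c\kappa)+ntS_1+cD$, therefore yields
$$
\Phi\geq\frac{P^2}m-k\Big[c(1-c\kappa)^2+nS_1^2+\frac{D^2}v\Big]. \eqno{(4.14)}
$$

Insert (4.13) and (4.14) into (4.11), and use $k(c-1)=c$:
$$
\mathcal F\geq\Big[kn\ell^2-\frac{2c\ell D}{\sqrt v}+\frac{D^2}v\Big]
+\Big[kc\big(1-(1-c\kappa)^2\big)+\frac{P^2}m-c^2b^2\Big].
$$
Minimization over $\ell$ shows that the first bracket is at least
$\d_0D^2/v\geq\d_0D^2$. The second bracket equals
$$
kc\kappa\,\big(2c-2-c^2\kappa+(c-1)\kappa-2D\big)\geq kc\kappa(1-2D).
$$
Hence
$$
\mathcal F\geq\d_0D^2-2kc\kappa D+kc\kappa
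\geq kc\kappa\Big(1-\frac{kc\kappa}{\d_0}\Big)\geq\frac{kc\kappa}2.\quad\Box
$$

\medskip
{\bf Corollary 4.4.} {\it For every $c>2$ there is a solvable equation (1.1) in
$\ell^2$, with a Lipschitz operator satisfying S), for which the process (1.6)
with $u_0=0$ stays at a positive distance from the solution set for every choice
of $h$ and $\ep_n$.}

\medskip
{\bf Proof.} Take $B$ and $\Gamma$ from the proof of Theorem 4.1, with a constant
$c_1\in(2,c)$. For $0<\phi\leq1$ define $B_\phi(\phi p+q):=q$, $(p,q)\in\Gamma$, and let
$B_0:=I$. Since $\phi p+q=(\phi I+(1-\phi)B)(p+q)$, the operator $B_\phi$ is defined on
all of $H$. As before, the $B_\phi$ are uniformly Lipschitz and satisfy S) with
$c_1$. If $\phi'>\phi$, then for every $u$ one has $B_{\phi'}(u)=B_\phi(u')$ for some $u'$
with $\|u'-u\|=\phi'-\phi$.

For $\tau>0$ put $\phi(s):=(1-\tau|s|)_+$. It follows that the operator
$(u,s)\mapsto(B_{\phi(s)}(u),0)$ on $H\oplus\R$ is Lipschitz and satisfies S) with the
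constant $c_1+(1+c_1)\tau$. This is less than $c$ for small $\tau$. The zeros of this
operator are the points $(0,s)$ with $|s|\geq1/\tau$. For $f=0$, every $J_\ep$
preserves the hyperplane $s=0$, so the iterates never leave it. $\Box$

\begin{thebibliography}{9}

\bibitem{1} A.~G.~Ramm, Dynamical Systems Method for ill-posed equations with
monotone operators, arXiv preprint, September 2004.

\bibitem{2} A.~G.~Ramm, {\it Dynamical Systems Method for Solving Operator
Equations}, Elsevier, Amsterdam, 2007.

\bibitem{3} K.~Deimling, {\it Nonlinear Functional Analysis}, Springer, Berlin,
1985.

\bibitem{4} K.~Goebel and W.~A.~Kirk, {\it Topics in Metric Fixed Point Theory},
Cambridge University Press, Cambridge, 1990.

\bibitem{5} L.~V.~Kovalev and J.~Onninen, On invertibility of Sobolev mappings,
J. Reine Angew. Math. 656 (2011), 1--16.

\bibitem{6} R.~T.~Rockafellar, Monotone operators and the proximal point
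algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{7} M.~R.~Bridson and A.~Haefliger, {\it Metric Spaces of Non-Positive
Curvature}, Springer, Berlin, 1999.

\bibitem{8} J.~M.~M.~Brito, F.~Lara and J.~Yuan, Beyond monotone operators:
Zarantonello-type surjectivity theorems and the proximal point algorithm,
arXiv:2611.23997.

\end{thebibliography}

\end{document}
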